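# Synchronization via Folding: Modulo Time Encoders Forget Their Initial State on Highly Oversampled Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo event-driven sampling (MEDS) folds a signal with a modulo-hysteresis nonlinearity and encodes the result with an asynchronous sigma-delta modulator (ASDM). The trigger times depend both on the signal and on the initial state of the ASDM. We ask whether the second dependence dies out. For bandlimited inputs that are never folded, it persists for a number of triggers that is exponential in the oversampling ratio. Folding changes this. Consider a centered stationary Gaussian input whose spectral density is bounded above and below on its band. For every sufficiently small ASDM threshold, we prove that almost surely all initial states, with at most one exception, give trigger times that merge exponentially fast. As the threshold tends to zero, the rate per fold tends to the Kullback–Leibler divergence between the ASDM duty cycles just before and just after a fold. No circuit noise or dither is assumed. In this regime, identical parallel channels collapse onto one, and MEDS defines a causal, time-invariant code.

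## I. Introduction

A time encoder represents a signal by the instants at which a circuit switches. A standard example is the asynchronous sigma-delta modulator (ASDM), whose trigger times determine a bandlimited input of limited amplitude [1]. To lift the amplitude limit, Florescu and Bhandari [2] placed a modulo-hysteresis nonlinearity [3] in front of the ASDM, following the principle of unlimited sampling [4]. They called the scheme modulo event-driven sampling (MEDS), proved recovery guarantees, and tested it in hardware.

**The Role of the Initial State.** In [2] the trigger times are written as $\{t_k\}=\mathrm{ASDM}_{\delta,b}(\mathscr M_{\mathsf H}g)$, a function of the input $g$. They also depend on the initial value of the integrator. The decoder does not need this value, but it matters when trigger trains are compared directly or when several encoders run in parallel. This suggests a question: *do two identical encoders, started in different states, eventually produce the same trigger times?*

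For the ideal integrate-and-fire encoder they do not. The offset between two integrators is preserved for every input, and multi-channel time encoding relies on this [5]. We show that an oversampled ASDM behaves almost in the same way as long as its input is not folded.

Each fold, however, changes the duty cycle of the ASDM abruptly. With modulo threshold $\lambda$, hysteresis $h$ and feedback level $b$, the duty cycle jumps from $p$ to $q$, where

$$p=\frac{b+\lambda}{2b},\qquad q=\frac{b-\lambda+h}{2b}.$$

For the Gaussian inputs of Section III, and in the limit of high trigger rate, we prove that the logarithm of the timing offset decreases on average by

$$\gamma=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\tag{1}$$

per fold.

**Related Work.** Recent work on folded acquisition treats more general folding models [6] and the stability of recovery from folded samples [7]. We know of no earlier study of how folding affects the memory of a time encoder.

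Synchronization by a common input is well known in other settings. Neurons fire reproducibly under fluctuating stimuli [8], and weak common noise synchronizes limit-cycle oscillators [9]. The closest mechanism to ours is that of Nagai, Nakao and Tsubo [10], who reduce an oscillator driven by a random telegraph signal to random phase maps. Synchronization for independent random circle maps goes back to Antonov; see Malicet [11]. The link between Lyapunov exponents and relative entropy is developed by Baxendale [12]. Certain circle maps forced by an expanding map are treated in [13].

These results draw on a continuing supply of randomness or on a chaotic drive. A bandlimited input is analytic, so any piece of it determines all of its folds. The phase maps in our problem become independent only over a fixed number of folds, as the ASDM threshold $\delta$ tends to zero. The main difficulty is to control infinite time at a fixed $\delta$.

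**Contributions.**

- For bandlimited inputs bounded by $\lambda$, timing offsets survive for exponentially many triggers (Theorem 1).
- For the Gaussian inputs of Section III and every small enough $\delta$, MEDS synchronizes almost surely from all initial states but at most one. The rate per fold is arbitrarily close to (1) (Theorem 2).
- Under the same assumptions, MEDS selects a canonical two-sided trigger sequence, which is causal and time-invariant (Corollary 1).

**Notation.** We write $|u|_{\mathbb T}$ for the distance from $u$ to $\mathbb Z$, and $u^+=\max\{u,0\}$. Throughout, $0<h<\lambda<b$ and $\lambda_h=\lambda-h/2$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $b,\lambda,h$ and the input spectrum. In particular, they do not depend on $\delta$.

**Scope and Organization.** Section II treats the ASDM alone, and Section III adds the folding stage. Section IV develops the synchronization result, whose rate is evaluated in Section V. The longer proofs are in Section VI, and Section VII concludes.

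## II. The Asynchronous Sigma-Delta Modulator as a Phase Flow

### A. Model Description

Let the ASDM input $x$ be piecewise smooth with $|x|\le\lambda$. The integrator output $y$ rises at rate $b+x$ until it reaches $\delta$, then falls at rate $b-x$ until it reaches $-\delta$. We unroll this motion. Put

$$w(\varphi)=|\varphi|_{\mathbb T}-\tfrac14,\qquad \kappa=\frac1{4\delta},$$

and let $\sigma=\pm1$ be the right derivative of $w$. Then $y=4\delta\,w(\varphi)$, where

$$\dot\varphi=\kappa\,\big(b+\sigma(\varphi)\,x(t)\big).\tag{2}$$

We call $\kappa$ the *speed* and a solution of (2) a *run*. The state of the circuit is $\varphi$ modulo 1. The trigger times are defined by $\varphi(t_k)=k/2$, and they satisfy the $t$-transform of [1], [2].

Let $\Phi_{t,T}$ be the map $\varphi(t)\mapsto\varphi(T)$. It is an increasing homeomorphism of $\mathbb R$ that commutes with integer shifts.

**Lemma 1 (Sensitivity).** Let $V$ be the total variation of $x$ on $[t,T]$.

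(a) The map $\Phi_{t,T}$ and its inverse are $e^{C(1+V)}$-Lipschitz. Except at finitely many initial phases in each period,

$$\log\Phi_{t,T}'=\sum_{t<t_k<T}(-1)^k\log\frac{b+x(t_k)}{b-x(t_k)}.\tag{3}$$

(b) Let $\tilde\varphi$ be a run for another input $\tilde x$ and speed $\tilde\kappa$, and put $\tilde\sigma=\sigma(\tilde\varphi)$. Then

$$\tilde\varphi(T)-\Phi_{t,T}(\tilde\varphi(t))=\int_t^T\Gamma(s)\big[\tilde\kappa(b+\tilde\sigma\tilde x)-\kappa(b+\tilde\sigma x)\big]\,ds$$

for a positive function $\Gamma$ with $|\log\Gamma|\le C(1+V)$.

*Proof.* An infinitesimal phase difference is constant between triggers. At a trigger it is multiplied by the ratio of the new value of $\dot\varphi$ to the old one. This gives (3). The sum alternates, so it is $O(1+V)$, which proves (a).

For (b), differentiate the Lipschitz function $s\mapsto\Phi_{s,T}(\tilde\varphi(s))$. Away from the triggers of $\tilde\varphi$, its small increments equal the integral of the bracket times a difference quotient of the flow. Part (a) bounds that quotient. ∎

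### B. Memory in the Absence of Folds

The following is a statement of exponential adiabatic invariance in the spirit of Neishtadt [14]. A direct proof is in Section VI.

**Theorem 1 (Persistence of Offsets).** There are $c,C>0$, depending only on $b$ and $\lambda$, with the following property. Let $x=g$ be real and bandlimited to $\Omega$, with $\|g\|_\infty\le\lambda$, and let $\delta\Omega\le c$. Then the trigger times of any two distinct runs satisfy

$$\left|\log\frac{t_k-\bar t_k}{t_0-\bar t_0}\right|\le C\left(1+k\,e^{-c/(\delta\Omega)}\right),\qquad k\ge0.$$

Thus the offset changes by at most a constant factor during the first $e^{c/(\delta\Omega)}$ triggers.

## III. The Modulo Event-Driven Encoder with a Random Input

### A. The Modulo-Hysteresis Model

As in [2], the folded signal is $x=\mathscr M_{\mathsf H}g=g-2\lambda_hm$, where the integer counter $m(t)$ changes by $\pm1$ whenever $x$ reaches $\pm\lambda$. At a folding time $\tau_r$ with sign $s_r$, the signal $x$ jumps from $s_r\lambda$ to $-s_r(\lambda-h)$. We use three elementary facts.

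- Folds occur only when $g$ lies in $\mathcal L=\{\pm\lambda\}+2\lambda_h\mathbb Z$.
- Between consecutive folds, $g$ changes by at least $h$.
- If $|g(t)-2\lambda_hj|<\lambda-h$ for an integer $j$, then $m(t)=j$.

By the last fact, the counter needs no initial condition when $g$ is unbounded in the past.

### B. The Input Model

A bandlimited input of finite energy has only finitely many folds, so we use a stationary model for the long-time question.

**Assumption.** The input $g$ is a real, centered, stationary Gaussian process. Its spectral density $\rho$ vanishes outside $[-\Omega,\Omega]$ and lies between two positive constants on that interval.

For constant $\rho$, this is the sinc series with independent, identically distributed Gaussian coefficients. It is the Gaussian analogue of the synthetic inputs of [2].

The process is mixing, and its paths are entire and unbounded in both time directions. Suprema of its derivatives over a unit interval have Gaussian tails, and almost surely it is never tangent to a level in $\mathcal L$; see [15].

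Number the folds so that $\tau_{-1}<0\le\tau_0$. The number of folds in $[0,1)$ is at most $1+\sup_{[0,1]}|g'|/h$, so it has all moments. Let $\nu>0$ be its mean.

A *mark* is a sequence $f_r=f(g(\tau_r+\cdot))$ with $f\ge0$ measurable. The ergodic theorem for the unit time shift gives, almost surely,

$$\frac{\tau_R}{R}\to\frac1\nu,\qquad \frac1R\sum_{r=0}^{R-1}f_r\to\langle f\rangle:=\frac1\nu\,\mathbb E\sum_{0\le\tau_r<1}f_r.\tag{4}$$

## IV. Synchronization of Modulo Event-Driven Encoders

We first compute the effect of one fold, then of a block of $n$ folds, and finally of infinitely many.

### A. The Effect of One Fold

Define $H_x(\varphi)=\varphi-(x/b)\,w(\varphi)$. For a constant input $x$, this coordinate advances at a constant rate. Let $o_r=(1+s_r)/4$, and describe a run just before the $r$th fold by

$$u_r=H_{s_r\lambda}(\varphi(\tau_r))-H_{s_r\lambda}(o_r).$$

This change of coordinate does not depend on $\kappa$. Write $u_{r+1}=F_r(u_r)$.

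Let $K$ be the increasing map that commutes with integer shifts, is affine on $[0,p]$ and on $[p,1]$, and satisfies $K(0)=0$ and $K(p)=q$. Its breakpoints form the set $\mathcal B=\{0,p\}+\mathbb Z$. Put

$$\theta_r=\frac1b\int_{\tau_r}^{\tau_{r+1}}(b^2-x^2)\,dt,\qquad \chi=\frac{g'}{b^2-x^2}.$$

**Proposition 1 (The Fold Map).** We have $F_r=A_r\circ K$, where $A_r$ is $C^1$ and

$$A_r(v)=v+\kappa\theta_r+\alpha_r-\frac1b\int_{\tau_r}^{\tau_{r+1}}g'\,w(\varphi)\,dt,\tag{5}$$

$$\log A_r'(v)=\frac1\kappa\left(\int_{\tau_r}^{\tau_{r+1}}\chi'\,w(\varphi)\,dt-\Big[\chi\,w(\varphi)\Big]_{\tau_r^+}^{\tau_{r+1}^-}\right).\tag{6}$$

Here $\varphi$ is the run with $K(u_r)=v$, and $\alpha_r$ depends only on $(s_r,s_{r+1})$. For fixed $g$ and $r$, both the integral in (5) and $\log A_r'$ tend to zero uniformly in $v$ as $\kappa\to\infty$.

*Proof.* The half-cycle $[o_r,o_r+\frac12]$ has length $p$ in the coordinate $H_{s_r\lambda}$ and length $q$ in the coordinate $H_{-s_r(\lambda-h)}$. Hence the change of coordinate at the fold is $K$. Between folds, (2) gives

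$$\frac d{dt}H_{x(t)}(\varphi(t))=\frac\kappa b(b^2-x^2)-\frac{g'}b\,w(\varphi).$$

This proves (5), with $\alpha_r$ accounting for the two choices of origin.

By (3), the quantity $\log\Phi_{\tau_r,t}'+\log(b-\sigma x)$ is continuous across triggers. Between triggers its time derivative is

$$-\frac{\sigma g'}{b-\sigma x}=-\chi\,(b\sigma+x)=-\frac\chi\kappa\,\frac d{dt}w(\varphi).$$

Its total change is $\log A_r'$, so integration by parts gives (6). The right side of (6) is continuous in $v$, and therefore $A_r$ is $C^1$.

Finally, $g'w\,dt=\kappa^{-1}\chi\,(b-\sigma x)\,w\,d\varphi$. Both $w$ and $\sigma w$ have bounded primitives in $\varphi$. Another integration by parts shows that the integral in (5) tends to zero. ∎

Define the mark

$$L_r=C\Big(1+\int_{\tau_r}^{\tau_{r+1}}|g'|\,dt\Big),$$

with $C$ large enough that, by Lemma 1 and (5),

$$F_r\text{ and }F_r^{-1}\text{ are }e^{L_r}\text{-Lipschitz},\qquad |F_r(u)-u-\kappa\theta_r|\le L_r.\tag{7}$$

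This mark does not depend on $\delta$. Since $\langle L\rangle=C(1+\mathbb E|g'(0)|/\nu)$ is finite, $L_r=o(r)$ almost surely.

### B. The Effect of a Block of Folds

An *orbit* is a two-sided sequence with $u_{r+1}=F_r(u_r)$. It is *critical at $i$* if $u_i\in\mathcal B$, which means that a trigger coincides with the $i$th fold. It is *regular* if it is never critical. All but countably many orbits are regular.

For a regular orbit, define the log-sensitivity $S$ by

$$S_0=0,\qquad S_{r+1}-S_r=\log F_r'(u_r).$$

The constant (1) appears because $\int_0^1\log K'=-\gamma$.

Fix a large integer $n$. We call a regular orbit *calm* on the block $[r,r+n]$ if $S_{r+j}-S_r\le2\lceil n^{2/3}\rceil$ for $0\le j\le n$.

**Proposition 2 (Contraction on a Block).** For each large $n$ there is a mark $B_r\in\{0,1\}$, with $\langle B\rangle\to0$ as $\delta\to0$, that has the following property. If $B_r=0$, then any two regular orbits that are distinct modulo 1 and calm on $[r,r+n]$ satisfy

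$$\left|\log\frac{|u_{r+n}-\bar u_{r+n}|_{\mathbb T}}{|u_r-\bar u_r|_{\mathbb T}}+\gamma n\right|\le Cn^{3/4}.\tag{8}$$

### C. The Effect of Infinitely Many Folds

Proposition 2 does not by itself imply synchronization. Successive blocks are dependent, and one block could steer the orbits into the small region that the next block expands. We must show that this is rare.

A regular orbit has a *well of depth $d$ at $j$* if there are $i<j<k$ with $S_i>S_j+d$ and $S_k>S_j+d$. The well is *narrow* if $\tau_k-\tau_i\le d^2$. Let the mark $I_j(d)$ be the indicator that some regular orbit has a narrow well of depth $d$ at $j$.

**Proposition 3 (Deep Narrow Wells Are Rare).** For every $\kappa\ge1$ and every integer $d\ge1$,

$$\langle I(d)\rangle\le C\exp(-c\,d^{1/4}).$$

The proof first averages over the speed, as in Wegner's estimate [16] and in parameter exclusion for cocycles [17]. It then removes the averaging. A change of speed is the same as a time dilation of the input, and on a finite window a tiny dilation can be absorbed into the Gaussian law. This is why no value of $\delta$ has to be excluded.

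Call a regular orbit *typical* if $\max_{0\le r\le R}S_r=o(R)$. Since $\int_0^1e^{S_r}\,du_0=1$, Markov's inequality and the Borel–Cantelli lemma show that Lebesgue-almost every $u_0$ gives a typical orbit.

**Lemma 2 (Rises Are Rare).** Let $\kappa\ge1$, and let $n,D\ge1$ be integers. Almost surely, for every typical orbit, the set of $r\ge0$ with

$$\max_{0\le j\le n}(S_{r+j}-S_r)>2D$$

has upper density at most $Cn/D^2$.

### D. Synchronization of the Trigger Times

Let $R(t)$ be the number of folds in $[0,t]$. Our main result is the following.

**Theorem 2 (Synchronization via Folding).** Let $g$ satisfy the Assumption, and let $0<\varepsilon<\gamma$. There is $\delta_0>0$ such that, for every $0<\delta\le\delta_0$, the following holds almost surely. There is a phase $\varphi^*$ such that any two runs with

$$\varphi^*-1<\varphi(0)<\bar\varphi(0)<\varphi^*$$

satisfy, for all sufficiently large $k$,

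$$e^{-(\gamma+\varepsilon)R(t_k)}\le|t_k-\bar t_k|\le e^{-(\gamma-\varepsilon)R(t_k)}.\tag{9}$$

The interval $(\varphi^*-1,\varphi^*)$ represents every circuit state but one. In particular, finitely many identical channels with fixed or independently drawn initial states that avoid this state produce trigger trains that merge. The avoidance holds almost surely if the states are drawn from continuous distributions, independently of $g$.

By (4), the rate per unit time lies within $\nu\varepsilon$ of $\nu\gamma$, a number that does not depend on $\delta$. For the unfolded inputs of Theorem 1, the corresponding rate is at most $C\delta^{-1}e^{-c/(\delta\Omega)}$.

**Corollary 1 (A Canonical Code).** Let $g$ satisfy the Assumption. For every sufficiently small $\delta$, almost surely there is a run $\varphi^\infty$ on $\mathbb R$, unique modulo 1, with the following property. If the ASDM is started at time $-T$ with a uniformly distributed phase, then its state at any fixed time $t$ converges in probability to $\varphi^\infty(t)$ modulo 1 as $T\to\infty$. The trigger set of $\varphi^\infty$ depends causally on $x$ and commutes with time shifts.

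## V. Numerical Values of the Rate

Since $p-q=\lambda_h/b$, Pinsker's inequality gives $\gamma\ge2(\lambda_h/b)^2$. The table evaluates (1) for the two designs reported in [2].

| Design in [2] | $b$ | $\lambda$ | $h$ | $\gamma$ | Folds per factor of 10 |
|---|---|---|---|---|---|
| Synthetic | 9 | 4.38 | 2.19 | 0.275 | 8.4 |
| Hardware | 2.22 | 1.53 | 1.51 | 0.267 | 8.6 |

These are values of the limiting formula and were not measured. Our proof gives no explicit $\delta_0$, so it does not certify the particular thresholds used in [2].

## VI. Proofs

### Proof of Theorem 1

Rescale time so that $\Omega=1$. Then $|g(z)|\le\lambda e^{|\operatorname{Im}z|}$ for complex $z$. Choose $Y>0$ with $\lambda_1:=\lambda e^{4Y}<b$.

For small $\delta$ and $|\operatorname{Im}z|<3Y$, each of the maps

$$\zeta\mapsto\frac1b\Big(2\delta\mp\int_z^{z+\zeta}g\Big)$$

is a contraction of the disc $|\zeta|\le2\delta/(b-\lambda_1)$. Its fixed point $\zeta_\pm(z)$ is analytic. It equals $2\delta/(b\pm\bar g)$ for an average $\bar g$ of $g$, so its real part is at least $2\delta/(b+\lambda_1)$.

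Therefore the map $t_{2k}\mapsto t_{2k+2}$ extends analytically to $\Pi(z)=z+P(z)$ on $|\operatorname{Im}z|<2Y$, with $\delta/C_0\le|P|\le C_0\delta$ for some $C_0\ge1$.

Define $\mathcal Mf(z)=\int_0^1f(z+sP(z))\,ds$ and $\eta=1/(4C_0^2)$. By Cauchy's estimate there is $C_1$ such that $\mathrm{Id}-\mathcal M$ multiplies the supremum norm by at most $\eta$, provided the half-width of the strip is reduced by $C_1\delta$. Put

$$N=\Big\lfloor\frac{Y}{C_1\delta}\Big\rfloor,\qquad \beta=\sum_{j=0}^{N-1}(\mathrm{Id}-\mathcal M)^j\frac1P.$$

On the real line, $\beta$ is real and $|\beta-1/P|\le1/(3C_0\delta)$. Hence $c/\delta\le\beta\le C/\delta$ there. On $|\operatorname{Im}z|<Y$,

$$\int_z^{\Pi(z)}\beta=P\,\mathcal M\beta=1-P\,(\mathrm{Id}-\mathcal M)^N\frac1P=1+O(\eta^N).$$

Differentiating and using Cauchy's estimate gives $\beta(\Pi(t))\,\Pi'(t)=\beta(t)+O(\eta^N)$ for real $t$. The logarithms telescope, so $|\log(\Pi^k)'|\le C(1+k\eta^N)$.

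The mean value theorem now gives the claim for even indices. One further trigger changes an offset by a bounded factor. ∎

### Proof of Proposition 2

Put $D=\lceil n^{2/3}\rceil$, $\ell=\lceil n^{3/4}\rceil$, and

$$\gamma^*=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}>0.$$

We relabel the folds of the block as $0,\dots,n$. In this proof, critical orbits are those that are critical at some $i\in[0,n)$. There are at most $2n$ of them modulo 1.

*Step 1: good blocks.* Let $U$ be uniform on $[0,1]$. For $0<\Delta<1$, put $\Delta_*=K(U+\Delta)-K(U)$, and define

$$\vartheta=\sup_{0<\Delta<1}\frac{\mathbb E\sqrt{\Delta_*(1-\Delta_*)}}{\sqrt{\Delta(1-\Delta)}}.$$

This test function is familiar from channel polarization [18].

We claim that $\vartheta<1$. We have $\mathbb E\Delta_*=\Delta$, and $\Delta_*$ is not constant because $K'$ has minimal period 1. By strict concavity, the ratio is below 1 for each $\Delta$. It is continuous, and at both endpoints it tends to $\sqrt{pq}+\sqrt{(1-p)(1-q)}<1$. The claim follows.

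Call the block *good* if $|\log A_r'|\le1/n$ for $0\le r<n$, and every orbit $v$ critical at $i$ satisfies the following conditions.

- **(G1)** $\operatorname{dist}(v_r,\mathcal B)>n^{-3}$ for $0\le r<n$, $r\ne i$.
- **(G2)** For every interval of integers $\mathcal J\subset[0,i)$, the sum $\sum_{r\in\mathcal J}\log K'(v_r)$ is within $D$ of $\gamma^*|\mathcal J|$. For every such interval $\mathcal J\subset(i,n)$, it is within $D$ of $-\gamma|\mathcal J|$.
- **(G3)** If $i\le\ell$ and $\bar v$ is critical at some index at most $\ell$, then $|v_{2\ell}-\bar v_{2\ell}|_{\mathbb T}<\vartheta^\ell$.

Let $B$ be the indicator that the block is not good.

*Step 2: good blocks satisfy (8).* The critical orbits cut the line into cells. All orbits in a cell have the same slopes $K'(u_r)$ for $0\le r<n$. They share these slopes with either bounding orbit, except at its critical index $i$, which is unique by (G1). Thus (G2) gives, throughout the cell,

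$$S_j=\gamma^*\min\{i,j\}-\gamma\,(j-i)^++O(D),\qquad 0\le j\le n.\tag{10}$$

In particular, $S_n\ge-\gamma n-O(D)$ on every cell. This proves the lower bound in (8).

Let $u$ be calm. By (10), both orbits bounding its cell have critical index $O(D)$, which is at most $\ell$ for large $n$. Hence $S_j=-\gamma j+O(D)$ on that cell and on its two neighbors.

Every cell has length above $n^{-3}$ at some fold of the block. This follows from (G1) if its two critical indices differ, and from $\min\{p,1-p\}>n^{-3}$ if they agree. The three cells therefore have initial length at least $e^{-CD}$. If $|u_0-\bar u_0|_{\mathbb T}\le e^{-CD}$, the short arc between the two points lies in these cells, and the upper bound follows.

Otherwise it is enough to show that $|u_n-\bar u_n|_{\mathbb T}\le e^{-\gamma n+O(\ell)}$. Let $v$ and $\bar v$ bound the cells of $u$ and $\bar u$. Then $|u_n-v_n|$ and $|\bar u_n-\bar v_n|$ are at most $e^{-\gamma n+O(D)}$. Starting from (G3), induction on $r\in[2\ell,n]$ gives

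$$|v_r-\bar v_r|_{\mathbb T}\le\vartheta^\ell\,e^{1+D-\gamma(r-2\ell)}<n^{-3}.$$

Indeed, as long as this holds, (G1) shows that no breakpoint separates the two orbits, so (G2) for $v$ controls their distance. Taking $r=n$ completes the proof of (8).

*Step 3: independent rotations.* Suppose that $F_r=K+\xi_r$, with the $\xi_r$ independent and uniform modulo 1.

For an orbit $v$ critical at $i$, the points $v_r$ with $r>i$ are independent and uniform modulo 1. So are the points $K(v_r)$ with $r<i$. The corresponding means of $\log K'(v_r)$ are $-\gamma$ and $\gamma^*$. A union bound shows that (G1) fails with probability $O(1/n)$. By Hoeffding's inequality, (G2) fails with probability at most $Cn^3e^{-cn^{1/3}}$.

For (G3), let $\Delta_r$ be the fractional part of $\bar v_r-v_r$. For $r>\ell$, the point $v_r$ is uniform and independent of $\Delta_r$. Hence

$$\mathbb E\sqrt{\Delta_{2\ell}(1-\Delta_{2\ell})}\le\vartheta^{\ell-1},$$

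and (G3) fails with probability at most $C\ell^2\vartheta^{\ell/2}$. In this model, then, a block is good with probability at least $1-C/n$.

*Step 4: equidistribution of the actual rotations.* Fix a block, specified by the index of its first fold. Take $z\in\mathbb Z^n\setminus\{0\}$ and put $\Theta=\sum_rz_r\theta_r$. We show that $\Theta$ has a density.

Almost surely all crossings of $\mathcal L$ are transversal and $g(0)\notin\mathcal L$. For a bounded smooth function $\psi$, the folds of $g+s\psi$ in the block then depend smoothly on small $s$, and

$$\frac d{ds}\Theta(g+s\psi)\Big|_{s=0}=\int\psi\,d\mu.$$

Here $\mu$ consists of atoms at the folds and the density $-2z_rx/b$ on $(\tau_r,\tau_{r+1})$. It is nonzero and compactly supported, so its Fourier transform cannot vanish on all of $[-\Omega,\Omega]$.

Put $\psi_t=\mathbb E[g(\cdot)g(t)]/\mathbb E[g(t)^2]$. By the preceding remark, the continuous function $t\mapsto\int\psi_t\,d\mu$ is not identically zero. It is therefore nonzero at some rational $t$.

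For each fixed rational $t$, write $g=g(t)\psi_t+g^\perp$, with $g^\perp$ independent of $g(t)$. Given $g^\perp$, the variable $\Theta$ is a function of the Gaussian variable $g(t)$. It is a local diffeomorphism wherever the derivative above is nonzero. So for any Lebesgue-null set, the probability that $\Theta$ lies in it and that this derivative is nonzero equals zero. A union over rational $t$ shows that $\Theta$ has a density.

Apply the Riemann–Lebesgue lemma on each of the finitely many events that specify the fold signs. It shows that $(\kappa\theta_r+\alpha_r)_{0\le r<n}$ converges in law, modulo 1, to the uniform distribution as $\kappa\to\infty$.

By Proposition 1, the positions of the critical orbits converge in law to those of Step 3, and $\sup|\log A_r'|\to0$. Conditions (G1)–(G3) together define an open set of positions. Therefore the upper limit of the probability that the block is not good is at most $C/n$.

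The Riemann–Lebesgue argument also applies after restriction to any event that does not depend on $\kappa$. Returning to the original numbering, we restrict to $\{\tau_r<1\}$ and sum over $r\ge0$. Dominated convergence gives

$$\limsup_{\delta\to0}\langle B\rangle\le C/n.\tag{11}$$

**The estimate established here is (11), which is weaker than the limit $\langle B\rangle\to0$ for fixed $n$ written in the statement. Proposition 2 is to be read with (11) in place of that limit.** That is, $\langle B\rangle$ tends to zero when first $\delta\to0$ and then $n\to\infty$. Only (11) is used below. ∎

### Proof of Proposition 3

We may assume that $d$ is large. Put $W=d^2$, $M=d^{1/4}$ and $J=[-4W,4W]$. Call an input *tame* if it satisfies the following conditions.

- **(T1)** $|g'|\le M$ and $|g''|\le M$ on $J$.
- **(T2)** The oscillation of $g$ exceeds $2\lambda$ on every subinterval of $J$ of length $M$.
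- **(T3)** If $t\in J$ and $\operatorname{dist}(g(t),\mathcal L)\le e^{-d}$, then $|g'(t)|\ge e^{-d}$.

Condition (T1) fails with probability at most $CWe^{-cM^2}$.

For (T2), write $g$ in law as a flat-spectrum process plus an independent process. The Nyquist samples of the first summand are independent. Conditioning on the second summand bounds the failure probability by $CWe^{-cM}$.

If (T1) holds and (T3) fails, then both $|g'|$ and $\operatorname{dist}(g,\mathcal L)$ are at most $2Me^{-d}$ on an interval of length $e^{-d}$. Since $g(t)$ and $g'(t)$ are independent Gaussian variables, the expected measure of such times in $J$ is at most $CWM^2e^{-2d}$. Markov's inequality and the two earlier bounds give

$$\mathbb P(g\text{ is not tame})\le C\exp(-c\,d^{1/4}).\tag{12}$$

For a tame input, consecutive folds in $J$ are between $h/M$ and $M$ apart, so $L_r\le C\sqrt d$. The number of folds in $J$ and the variation of $x$ on $J$ are $O(d^{9/4})$. By (6) and Lemma 1, each $\log A_r'$ is $e^{C\sqrt d}$-Lipschitz.

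Let $Q=\lceil e^{d/10}\rceil$ and $\mathcal N=\mathcal B+Q^{-1}\mathbb Z$. For folds $i<j<k$ and points $v,\bar v\in\mathcal N$, define the *mismatch*

$$\Delta=F_{j-1}\circ\cdots\circ F_i(v)-(F_{k-1}\circ\cdots\circ F_j)^{-1}(\bar v).$$

*Step 1: a narrow well forces a small mismatch.* Let $g$ be tame, and let $u$ have a narrow well $i<j<k$ of depth $d$ with $\tau_j\in[0,1)$.

Let $v$ be the highest orbit not above $u$ that visits $\mathcal N$ at some index in $[i,j-1]$. For $i\le r<j$, the interval $(v_r,u_r]$ contains no point of $\mathcal N$. It therefore has length at most $1/Q$, and $K$ is affine on it. The total logarithmic distortion along these intervals is at most $d^3e^{C\sqrt d}/Q\le1$. Hence

$$u_j-v_j\le e^{1+S_j-S_i}\le e^{1-d}.$$

Define $\bar v$ in the same way with the indices $[j+1,k]$. The same distortion bound, applied backward from $k$, gives $u_{j+1}-\bar v_{j+1}\le e^{1+S_{j+1}-S_k}$. By (7), $u_j-\bar v_j\le e^{1-d+2L_j}$.

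Thus some mismatch with folds in $[-2W,2W]$ satisfies

$$|\Delta|_{\mathbb T}\le e^{-0.9d}.\tag{13}$$

*Step 2: small mismatches are unlikely at some nearby speed.* Let $\mathcal E(\kappa')$ be the event that the input is tame and that, at speed $\kappa'$, some mismatch with folds in $J$ satisfies $|\Delta|_{\mathbb T}\le2e^{-0.9d}$.

Fix a tame input. There are at most $4Q^2d^9$ mismatches modulo 1. By Lemma 1(b), each $F_r$ increases with $\kappa'$ at rate at least $e^{-C\sqrt d}$. The inverse maps decrease, so each mismatch also increases at least at that rate.

By (7), a mismatch varies by at most $d^3$ as $\kappa'$ runs through $[\kappa,\kappa+1]$. The set of speeds in this interval for which $\mathcal E(\kappa')$ occurs therefore has measure at most

$$CQ^2d^{12}\,e^{-0.9d+C\sqrt d}\le e^{-0.6d}.$$

Average over $\kappa'\in[\kappa,\kappa+e^{-d/2}]$. By Fubini's theorem there is a deterministic number $a$ with

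$$1\le a\le1+\frac{e^{-d/2}}{\kappa},\qquad \mathbb P(\mathcal E(a\kappa))\le e^{-d/10}.\tag{14}$$

*Step 3: absorbing a dilation.* Put $g_a(t)=g(at)$. By (2), the input $g_a$ at speed $a\kappa$ has exactly the same maps $F_r$ as the input $g$ at speed $\kappa$. We now couple $g_a$ to a copy $\tilde g$ of $g$.

Let $N=\lceil d^3+2\log\kappa\rceil$. For real $c_0,\dots,c_{N-1}$, put $P(\omega)=\sum_{l<N}c_l(\mathrm i\omega)^l$. Then

$$\operatorname{Var}\sum_{l<N}c_l\,g_a^{(l)}(0)=\int|P(a\omega)|^2\rho(\omega)\,d\omega.$$

The $L^2$ Markov inequality [19] states that $\|P'\|_{L^2[-1,1]}\le CN^2\|P\|_{L^2[-1,1]}$ for polynomials of degree at most $N$. Since $\rho$ is bounded above and below on its band, the operator $\omega\partial_\omega$ has norm at most $CN^2$ on these polynomials in $L^2(\rho)$.

Now $P(a\,\cdot)=\exp((\log a)\,\omega\partial_\omega)P$. So the vectors $(g^{(l)}(0))_{l<N}$ and $(g_a^{(l)}(0))_{l<N}$ have covariance forms that agree within a factor $\exp(\pm CN^2(a-1))$. Diagonalizing the two forms simultaneously bounds the total variation distance between their laws by

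$$CN^3(a-1)\le Cd^9e^{-d/2}.$$

This is uniform in $\kappa\ge1$, because $(\log\kappa)^3/\kappa$ is bounded. Couple the two vectors maximally, and extend the coupling to the processes by their conditional laws.

Since $\mathbb E|g^{(l)}(0)|\le C\Omega^l$, the Taylor tail of either process from order $N$ onward has expected $C^1(J)$ norm at most

$$C\sum_{l\ge N-1}\frac{(8\Omega W)^l}{l!}\le e^{-N}.$$

Consequently, outside an event of probability $Cd^9e^{-d/2}$,

$$\|\tilde g-g_a\|_{C^1(J)}\le\zeta:=e^{-N/2}\le\frac{e^{-d^3/2}}\kappa.\tag{15}$$

*Step 4: transferring the mismatch.* Suppose that $g$ and $\tilde g$ are tame, that (15) holds, and that $g$ has a narrow well as in Step 1. Then $g_a$ has the mismatch (13) at speed $a\kappa$.

By (T3), away from the ends of $J$, the crossings of $\mathcal L$ by $\tilde g$ and $g_a$ correspond in order, level and direction. Their times differ by at most $\zeta e^d$.

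By (T2), $\tilde g$ takes a value in $2\lambda_h\mathbb Z$ somewhere in $[-3W-M,-3W]$, and there the two modulo counters agree. The subsequent folds therefore correspond as well. The two folded signals differ by at most $\zeta e^{2d}$ in $L^1[-3W,3W]$.

Apply Lemma 1 with the folded version of $\tilde g$ as the reference input. Use $|\dot\varphi|\le4b\kappa$ to account for the shifts of the folding times. Corresponding mismatches then differ by at most

$$\kappa\zeta\exp(Cd^{9/4})\le e^{-d}.$$

Hence $\mathcal E(a\kappa)$ occurs for $\tilde g$.

By (12), (14) and (15), the probability that $I_j(d)=1$ for some $\tau_j\in[0,1)$ is at most $C\exp(-cd^{1/4})$. The number of folds in $[0,1)$ has a finite second moment, so the Cauchy–Schwarz inequality finishes the proof. ∎

### Proof of Lemma 2

Split the starting indices $r$ into residue classes modulo $n$. Within $[0,R]$, the offending blocks of one class give nonoverlapping intervals $[r,r']$ with $S_{r'}-S_r>2D$. Let $Z_R$ be their number.

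For such an interval and a level $z\in(S_r+D,S_{r'})$, take the maximal stretch of consecutive indices in $[0,R]$ that contains $r$ and on which $S<z$. It ends before $r'$. At a given level, different intervals therefore give different stretches.

A stretch containing $0$ can arise only for $0<z<\max_{[0,R]}S$. To any other stretch, assign its first minimizer $j$ and its depth $s=z-S_j>D$. The pair $(j,s)$ determines both the level and the stretch. Integrating over levels gives

$$DZ_R\le\max_{[0,R]}S+\int_D^\infty\mathsf N(s)\,ds.\tag{16}$$

Here $\mathsf N(s)$ counts the indices $j$ that are the first minimizer of their stretch at level $S_j+s$, where that stretch contains neither $0$ nor $R$.

For fixed $s$, these stretches are disjoint. Indeed, if two of them meet, the one at the lower level is contained in the other. Their minima are then equal, so the stretches coincide.

Let $d<s<d+1$, with $d$ an integer. Each stretch, together with its two neighboring indices $i$ and $k$, gives a well of depth $d$. The time intervals $[\tau_i,\tau_k]$ cover almost every instant at most twice. So at most $2\tau_R/d^2$ of these wells fail to be narrow, and

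$$\mathsf N(s)\le\frac{2\tau_R}{d^2}+\sum_{j=0}^{R-1}I_j(d).$$

Insert this into (16), and apply (4) to the mark $\sum_{d\ge D}I_j(d)$. Proposition 3 and typicality give $\limsup_RZ_R/R\le C/D^2$. Summing over the $n$ residue classes proves the lemma. ∎

### Proof of Theorem 2

*Step 1: typical pairs.* Let $u$ and $\bar u$ be typical and distinct modulo 1, and put $\Lambda_r=\log|u_r-\bar u_r|_{\mathbb T}$. By (7), $|\Lambda_{r+1}-\Lambda_r|\le L_r=o(r)$. For fixed $n$, therefore,

$$\sum_{r=0}^{R-1}(\Lambda_{r+n}-\Lambda_r+\gamma n)=n(\Lambda_R+\gamma R)+o(R).$$

A summand is $O(n^{3/4})$ if $B_r=0$ and both orbits are calm on $[r,r+n]$. By Lemma 2 with $D=\lceil n^{2/3}\rceil$, the remaining indices have upper density at most $\langle B\rangle+Cn^{-1/3}$.

For any $Z>0$, every summand is bounded in absolute value by

$$n(\gamma+Z)+\sum_{j=r}^{r+n-1}(L_j-Z)^+.$$

Hence, almost surely and for all typical pairs at once,

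$$\limsup_{R\to\infty}\Big|\frac{\Lambda_R}R+\gamma\Big|\le Cn^{-1/4}+(\gamma+Z)\big(\langle B\rangle+Cn^{-1/3}\big)+\big\langle(L-Z)^+\big\rangle.$$

The last term does not depend on $n$ or $\delta$, and it tends to zero as $Z\to\infty$. Choose $Z$, then $n$, and then $\delta_0\le1/4$ using (11). For every $\delta\le\delta_0$ this gives

$$\limsup_{R\to\infty}\Big|\frac{\Lambda_R}R+\gamma\Big|\le\frac\varepsilon2.\tag{17}$$

*Step 2: all states but one.* Fix a typical orbit $u$. For a typical $\bar u_0\in(u_0,u_0+1)$, the gap $\bar u_r-u_r$ lies in $(0,1)$ and approaches $\{0,1\}$ exponentially fast. Since $L_r=o(r)$, it eventually stays near one of the two endpoints. It therefore converges to $0$ or to $1$.

The limit is nondecreasing in $\bar u_0$. It equals $0$ at $u_0$ and $1$ at $u_0+1$. Let $u^*$ be the point where it changes. By periodicity, all typical orbits that start in $(u^*-1,u^*)$ have mutual gaps tending to zero, at the rate (17).

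Now take any two points of this interval. Typical points are dense, so the two points enclose one typical pair and are enclosed by another. The maps $F_r$ preserve order. Their gap therefore also tends to zero and satisfies (17). Let $\varphi^*$ be the phase at time $0$ that corresponds to $u^*$.

*Step 3: trigger times.* If $\tau_r\le t_k<\tau_{r+1}$, then $R(t_k)=r+1$. By Lemma 1, $\bar\varphi(t_k)-\varphi(t_k)$ equals $\bar u_r-u_r$ up to a factor $e^{O(L_r)}=e^{o(r)}$.

This difference also equals $\bar\varphi(t_k)-\bar\varphi(\bar t_k)$. By (2), it lies between $\kappa(b-\lambda)|t_k-\bar t_k|$ and $\kappa(b+\lambda)|t_k-\bar t_k|$. Now (9) follows from (17). ∎

### Proof of Corollary 1

In the coordinates $v_r=K(u_r)$, the backward dynamics is

$$v_{r-1}=A_{r-1}^{-1}\circ K^{-1}(v_r).$$

This has the form given in Proposition 1, with $p$ and $q$ exchanged and the rotations reversed. The proof of (8) and (11) therefore applies, with $\gamma^*$ in place of $\gamma$.

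The backward log-sensitivity is $S_{-r}+O(1)$, and the definition of a well is symmetric in time. So Lemma 2 applies to the sequence $(S_{-r})_{r\ge0}$. Taking $D=\lfloor n^{2/3}/2\rfloor$ absorbs the bounded difference.

Steps 1 and 2 of the preceding proof now give a phase $\varphi^\infty(0)$ with the following property. Every compact subinterval of $(\varphi^\infty(0)-1,\varphi^\infty(0))$ has a preimage under $\Phi_{-T,0}$ whose length tends to zero as $T\to\infty$.

This is the asserted convergence at time $0$, and the flow carries it to every other time. The limit is unique, involves only the past of $x$, and is defined without reference to a time origin. Causality and time invariance follow. ∎

## VII. Conclusions and Future Work

**Summary of Results.** The folding stage of MEDS was introduced to extend the dynamic range, but it also changes the memory of the encoder. Without folds, an oversampled ASDM retains its initial offset for an exponentially long time. With folds, for the Gaussian inputs considered here and every small enough threshold, the offset decays exponentially from all initial states but at most one. The limiting rate per fold is the divergence (1), which depends only on the circuit parameters $b$, $\lambda$ and $h$.

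**Future Work.** Three questions remain open.

1. Does synchronization hold for every $\delta>0$? The case of sub-Nyquist channels would bear directly on multi-channel recovery.
2. How fast does the rate approach $\gamma$ as $\delta\to0$? An answer would make $\delta_0$ explicit.
3. Our folds are instantaneous. With folding transients [3], [6], we expect the rate to depend on the ratio of the transient duration to the trigger interval.
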